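# CodeGAT: Near-Optimal Pre-Training Communication for Deep Federated Graph Attention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph is split among clients, a Graph Attention Network (GAT) at one client depends on features held by the others. FedGAT (Ambekar et al. 2024) supplies this information in one pre-training round, at a cost that grows with the maximum degree and with the size of the $L$-hop neighborhoods. We determine how many bits such a round needs. For an $L$-layer GAT of fixed hidden width with $d$-dimensional features, $2^{O(L)}d\varepsilon^{-2}\operatorname{polylog}(d/\varepsilon)$ bits per node suffice on every graph. They let a client compute its embeddings to accuracy $\varepsilon$ for all norm-bounded parameters at once. For the standard activations and $d\gtrsim L+\log(1/\varepsilon)$, we prove that $2^{\Omega(L)}d\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$ bits are necessary. At fixed depth and maximum degree $B$, the optimum is $d\min\{B^L,\varepsilon^{-2}\}$ up to logarithmic factors. The exponential dependence on depth comes from attention: mean aggregation needs only $\tilde O((d+L)\varepsilon^{-2})$ bits. We also improve the error propagation bound of FedGAT, and show that the worst-case growth rate is quadratic in the strength of weak attention. The communication bounds are information-theoretic, and we do not give an efficient encoder.

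## 1 Introduction

Graph Attention Networks (Veličković et al. 2018) average the embeddings of neighboring nodes with learned weights. In federated applications, each client stores part of the graph, and some edges join nodes of different clients. The attention weights on these edges change during training. A message sent before training must therefore serve parameter values that are not yet known.

Ambekar et al. (2024) showed that such a message exists. Their Theorem 1 bounds the overhead of FedGAT by $O(KB_LdB^3)$ scalars. Here $K$ is the number of clients, $B$ is the maximum degree, and $B_L$ is the size of the largest $L$-hop neighborhood of a client. Their appendices replace $B^3$ by $B^2$. Both $B$ and $B_L$ can be as large as the graph, and the authors list degree-independent aggregation and deeper networks as open directions.

We address both directions by regarding each node as a function from model parameters to embeddings. There are few such functions up to error $\varepsilon$, however large the graph is. The server can therefore name an approximation from a public list. This paper makes the following **contributions**:

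- We give **CodeGAT**, a one-round protocol. At fixed width, its total overhead on an $N$-node graph is $N\cdot2^{O(L)}d\varepsilon^{-2}\operatorname{polylog}(d/\varepsilon)$ bits, **independent of $K$, $B$ and $B_L$**.
- We prove **lower bounds for all protocols**. They match in $d$, $\varepsilon$ and, at fixed depth, $B$, up to logarithmic factors. They also show that exponential growth in $L$ is necessary, which gives an **exponential separation between attention and mean aggregation**.
- We reduce the **error growth per layer** from more than $1+4\kappa$ to an amortized $\sqrt{1+4\kappa^2}$, where $\kappa$ is the Lipschitz constant of the attention activation. For $\kappa\le1$, growth by $1+\Omega(\kappa^2)$ per layer does occur.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the protocol, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

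## 2 Related Work

**Federated graph learning** with a single pre-training round was developed for graph convolutions in FedGCN (Yao et al. 2023) and for attention in FedGAT. Other work, such as Guo et al. (2026), exchanges embeddings during training. In our model no embeddings are exchanged.

**Sampling** also removes the dependence on the degree. Sato, Yamada and Kashima (2022) approximate a GAT embedding, at fixed depth and for one parameter value, from $\tilde O(\varepsilon^{-2L})$ sampled nodes. Multilevel Monte Carlo estimates nested expectations of fixed depth from $O(\varepsilon^{-2-\delta})$ samples, for any $\delta>0$ (Syed and Wang 2023; Sun, Wang and Blanchet 2026). A protocol built on these estimators would send $d$ numbers per sample, and the usual union bound over parameters would cost another factor of at least $d$. Our bound is nearly linear in $d$, and the exponent of its logarithmic factor does not depend on $L$. Without attention it is nearly linear in $L$.

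**Compression** of graphs through the regularity lemma gives descriptions whose length is independent of the graph but exponential in $1/\varepsilon^2$ (Levie 2023). For one layer of dot-product attention with bounded queries, Liberty, Andoni and Kleiner (2026) obtain coresets of size $O(\sqrt d/\varepsilon)$. Our lower bound rules out a $\operatorname{poly}(d)/\varepsilon$ rate for LeakyReLU attention, even with one layer.

**Stability** of attention networks is usually bounded one layer at a time (Dasoulas, Scaman and Virmaux 2021; Gany et al. 2026), as it is in FedGAT. Our improvement comes from a variance budget shared by all layers.

We use several **existing techniques**. Bounding Gaussian complexity layer by layer goes back to Bartlett and Mendelson (2002). We apply it with the parameters as the input and the graph as the hypothesis. Lemma 3 is a version of an entropy estimate of Rudelson and Vershynin (2006). Lemma 6 adapts the Fourier argument of Li, Wang and Woodruff (2020) for subspace sketches. The private variant follows Blum, Ligett and Roth (2008).

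## 3 Preliminaries

### 3.1 Graph Attention Networks

Graphs are finite and undirected. Node $i$ has a feature vector $h_i^{(0)}\in\mathbb R^d$ and a nonempty neighborhood $\mathcal N_i$. Our results hold whether or not $i$ is included in $\mathcal N_i$. For $l=1,\dots,L$, a GAT of width $w$ computes

$$
y_j=W^{(l)}h_j^{(l-1)}\in\mathbb R^w,\qquad
\alpha^{(l)}_{ij}\propto\exp\psi\big(a_1^{(l)}\cdot y_i+a_2^{(l)}\cdot y_j\big),\qquad
h_i^{(l)}=\phi\Big(\sum_{j\in\mathcal N_i}\alpha^{(l)}_{ij}y_j\Big).\tag{1}
$$

The coefficients sum to one over $j\in\mathcal N_i$, and $\phi$ acts coordinatewise. We call the value of $\psi$ in (1) a *logit*. As in the error analysis of FedGAT, there is one head per layer. A constant $\psi$ gives a graph convolutional network with mean aggregation.

Let $\theta$ collect all parameters, and let $\Theta$ be the admissible set in Assumption 1 below. The *response* of node $i$ is the function

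$$F_i:\Theta\to\mathbb R^w,\qquad F_i(\theta)=h_i^{(L)}.$$

We write $\|F\|_\infty=\sup_\theta\|F(\theta)\|$. Unmarked norms are Euclidean norms or operator norms.

### 3.2 The Federated Setting

The $N$ nodes are partitioned among $K$ clients. As in FedGAT, the server receives the graph and the features and then sends one message to each client. The protocol is *$\varepsilon$-accurate* if, from its message and its own data, each client can compute functions $\hat F_i$ such that

$$\|\hat F_i-F_i\|_\infty\le\varepsilon\quad\text{for each of its nodes } i.\tag{2}$$

The *overhead* for a client is the worst-case length of its message in bits. The upload is the same as in FedGAT and is not counted.

Because (2) is uniform in $\theta$, it covers parameters chosen after the message is seen. If the training objective is an average of 1-Lipschitz functions of the embeddings, then replacing $F_i$ by $\hat F_i$ changes it by at most $\varepsilon$ on all of $\Theta$.

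## 4 CodeGAT Algorithm

Consider a client with $n$ nodes. An *instance* is a graph with features and $n$ marked nodes. It is *admissible* if every $|\mathcal N_i|\le B$ and at most $B_L$ nodes lie within distance $L$ of the marked nodes. Here $B\ge2$, and either bound may be infinite. Two instances *match* if the responses of corresponding marked nodes are within $\varepsilon$.

A *codebook* $\mathcal C$ is a shortest list of instances such that every admissible instance matches an entry. It depends only on the architecture and on $n,B,B_L,\varepsilon$, so it is public.

**Step 1.** The clients upload their features and edges.

**Step 2: Pre-training.** For each client, the server sends the index of the first codebook entry that matches the true instance.

**Step 3: Training rounds.** Each client runs the ordinary GAT on that entry, attaching its own labels to the marked nodes. Parameters are aggregated by any federated method.

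The protocol is $\varepsilon$-accurate by construction. The work lies in bounding $\log|\mathcal C|$.

## 5 Analysis of CodeGAT

We use the norm and activation assumptions of FedGAT.

**Assumption 1 (Parameters).** The set $\Theta$ is given by $\|W^{(l)}\|,\|a_1^{(l)}\|,\|a_2^{(l)}\|\le1$ for all $l$.

**Assumption 2 (Embeddings).** Features have norm at most one, and $\phi$ maps the unit ball into itself.

**Assumption 3 (Activations).** The function $\psi$ is monotone and $\kappa$-Lipschitz. The function $\phi$ is $\kappa_\phi$-Lipschitz, with $\kappa_\phi\ge1$.

Assumption 2 keeps all embeddings in the unit ball, a property also used in the proof of Theorem 5 of FedGAT. It holds for ReLU and ELU.

### 5.1 Communication Overhead

For $0<\varepsilon\le1$, put

$$\Lambda=\kappa_\phi(1+13\kappa e^{2\kappa}),\qquad R=\log\frac{48L\Lambda^L}{\varepsilon},\qquad Q=w(d+Lw+2L)R .$$

**Theorem 1 (CodeGAT overhead).** *The overhead for a client with $n$ nodes is at most an absolute constant times*

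$$\min\Big\{\,n\,\frac{w\Lambda^{2L}}{\varepsilon^2}\,Q\log^2Q,\quad nB^L(dR+L\log B),\quad B_L\big(dR+B\log(2B_L)\big)\Big\}.$$

The first term is the main bound. For fixed width and activations, it is $2^{O(L)}d\varepsilon^{-2}\log^3(2d/\varepsilon)$ per node, on every graph. The other two terms follow by rounding and are smaller when neighborhoods are small. The last shows that, up to the length of a scalar, the bound never exceeds the $O(B_LdB^2)$ per client of FedGAT.

We call the activations *standard* if $\phi(s)=s$ for $s\ge0$ and

$$\psi(s)=\kappa\max\{s,\gamma s\},\qquad 0<\kappa\le1,\quad 0\le\gamma<1 .$$

This includes the original GAT, with ELU, $\kappa=1$ and $\gamma=0.2$. For standard activations, put

$$\lambda=1+(1-\gamma)^2\kappa^2/6000 .$$

In statements about standard activations, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\gamma$. The constant $c_L>0$ may also depend on $L$.

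**Theorem 2 (Lower bounds).** *Let the activations be standard, and let $w\ge2$, $\varepsilon\le c$ and $d\ge C(L+\log(1/\varepsilon))$. Consider a client with $n$ nodes.*

*(a) Every protocol that is $\varepsilon$-accurate on all graphs has overhead at least*

$$c\,n\,\frac{\lambda^L d}{\varepsilon^2\log^9(1/\varepsilon)} .$$

*(b) If $B\ge34$ and $\varepsilon\le c_L$, every protocol that is $\varepsilon$-accurate on graphs of maximum degree $B$ has overhead at least*

$$c_L\,n\,\frac{d\min\{B^L,\varepsilon^{-2}\}}{\log^9(1/\varepsilon)} .$$

*Both bounds hold on forests, even if the client knows all edges. They also hold for protocols with shared randomness that satisfy (2) with probability $2/3$.*

At fixed width, the two theorems give the following costs per node, up to polylogarithmic factors. The first two rows assume the conditions of Theorem 2.

| Model | Graphs | Bits per node |
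|---|---|---|
| GAT, any depth | all | $2^{\Theta(L)}\,d/\varepsilon^2$ |
| GAT, fixed depth | degree at most $B$ | $\Theta(d\min\{B^L,\varepsilon^{-2}\})$ |
| Mean aggregation ($\kappa=0$, $\kappa_\phi=1$) | all | $O((d+L)/\varepsilon^2)$ |

In particular, take $\varepsilon$ to be a small constant and $d$ a large constant multiple of $L$. Mean aggregation then needs $\tilde O(L)$ bits per node, while attention needs $2^{\Omega(L)}$.

### 5.2 Approximation Error Bounds

FedGAT approximates the first layer and runs the other layers exactly. Its Theorem 5, iterated in its Appendix E, turns a small first-layer error $\delta$ into an output error of about $\kappa_\phi^L(1+4c'\kappa)^L\delta$, where $c'>1$. For the usual choices of $\phi$, the growth is slower and $\delta$ need not be small.

**Theorem 3 (Error propagation across layers).** *Let $\kappa_\phi=1$ and $\phi(0)=0$. Suppose that $h_i^{(1)}$ and $\hat h_i^{(1)}$ lie in the unit ball and differ by at most $\delta$ at every node. After the same layers $2,\dots,L$ are applied to both,*

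$$\|h_i^{(L)}-\hat h_i^{(L)}\|\le\min\big\{(1+2\kappa)^{L-1},\ (1+2\kappa L)(1+4\kappa^2)^{L/2}\big\}\,\delta .$$

For $\kappa=1$, the base falls from more than $5$ to $\sqrt5$. For small $\kappa$, the exponential rate falls from order $\kappa$ to order $\kappa^2$. The next theorem shows that this order is optimal.

**Theorem 4 (Exponential growth occurs).** *For standard activations and every $L$, there are a tree, parameters in $\Theta$, and two feature assignments with the following property. The first-layer embeddings differ by at most $C\lambda^{-L}$ at every node, and the layer-$L$ embeddings of the root differ by at least $c$.*

The construction uses the kink of $\psi$ to amplify an alternating perturbation along a path. It is also the source of the factor $\lambda^L$ in Theorem 2.

### 5.3 Privacy Analysis

A CodeGAT message is a function of the responses of the client's own nodes. It therefore reveals nothing beyond those responses.

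In contrast, the FedGAT message determines the neighbors' features, although it was designed to hide them. It contains the matrices $M_{2i}(s)=\sum_{j\in\mathcal N_i}h_j^{(0)}(s)\,\mathcal U_j$, where the $\mathcal U_j$ are idempotents of trace one whose pairwise products vanish. The characteristic polynomial of $\sum_sb(s)M_{2i}(s)$ is thus a power of $x$ times $\prod_j(x-b\cdot h_j^{(0)})$. Factoring it as a polynomial in $(x,b)$ gives the multiset of features.

Responses can themselves reveal features, especially at nodes of low degree. When degrees are large, the small codebook gives a formal guarantee.

**Proposition 5 (Private variant).** *Suppose that every node has at least $B_{\min}\ge2$ neighbors. For any $\xi>0$, a client's message can be made $\xi$-differentially private with respect to changing the features of one node that the client does not own. Its length is unchanged. For every $\beta\in(0,1)$, with probability at least $1-\beta$ the error in (2) is at most*

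$$\varepsilon+\frac{8e^{2\kappa}L\Lambda^L}{\xi B_{\min}}\log\frac{|\mathcal C|}{\beta}.$$

## 6 Conclusion

At fixed width, one pre-training round for a GAT costs $2^{\Theta(L)}d/\varepsilon^2$ bits per node, up to logarithmic factors and for $d\gtrsim L+\log(1/\varepsilon)$. The dependence on degree and neighborhood size in FedGAT can be removed. An exponential dependence on depth remains, and it is caused by attention. Two questions are left open.

**Efficient encoding:** We do not bound the time needed to construct or search the codebook. Our results therefore do not improve the computation bound in Theorem 1 of FedGAT.

**The exact base and the width:** The bases in our upper and lower bounds are far apart. We also have no lower bound that matches the polynomial dependence on $w$.

## Appendix A: Communication Cost of CodeGAT

We discretize the parameters, bound the Gaussian width of the set of all responses, and convert that bound into a covering number.

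**Lemma 1 (Continuity).** *If every feature vector and every $W^{(l)},a_1^{(l)},a_2^{(l)}$ moves by at most $\eta$ within its unit ball, then every $h_i^{(L)}$ moves by at most $3L\Lambda^L\eta$.*

**Proof.** The derivative of the softmax vector $\alpha$ in a direction $v$ has $\ell_1$ norm $\sum_j\alpha_j|v_j-\sum_k\alpha_kv_k|$. This is at most the standard deviation of $v$ under $\alpha$, and hence at most $\|v\|_\infty$.

Let $D_l$ be the largest change at layer $l$. Each $y_j$ in (1) moves by at most $D_{l-1}+\eta$, and each logit by at most $2\kappa(D_{l-1}+2\eta)$. Therefore

$$D_l\le\kappa_\phi(1+2\kappa)(D_{l-1}+2\eta)\le\Lambda(D_{l-1}+2\eta).$$

The claim follows from $D_0\le\eta$. ∎

The *Gaussian width* of a bounded set $T$ is $\omega(T)=\mathbb E\sup_{x\in T}g\cdot x$, where $g$ is a standard Gaussian vector. We use two facts.

- **(G1)** Width is unchanged by taking convex hulls. It is additive under Minkowski sums and Cartesian products.
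- **(G2)** If two families satisfy $\|x_s-x_{s'}\|\le A\|y_s-y_{s'}\|$ for all $s,s'$, then $\omega(\{x_s\})\le A\,\omega(\{y_s\})$. This is the Sudakov–Fernique inequality (Vershynin 2018, Theorem 7.2.11).

**Lemma 2 (Width of the responses).** *Fix $\theta_1,\dots,\theta_m\in\Theta$ and vectors $u_1,\dots,u_m$ in the unit ball. The set of vectors $(u_t\cdot F_i(\theta_t))_{t\le m}$, taken over all graphs, features and nodes, has width at most $\Lambda^L\sqrt{wm}$.*

**Proof.** For any quantity in (1), its *stack* is the concatenation of its values at $\theta_1,\dots,\theta_m$. Let $Y_l$ be the set of stacks of $W^{(l)}h_i^{(l-1)}$, and $H_l$ the set of stacks of $h_i^{(l)}$, over all graphs, features and nodes. Features do not depend on $t$, so

$$\omega(Y_1)\le\mathbb E\Big\|\sum_t (W_t^{(1)})^{T}g_t\Big\|\le\Big(\sum_t\|W_t^{(1)}\|_F^2\Big)^{1/2}\le\sqrt{wm}.$$

By (G2), $\omega(Y_{l+1})\le\omega(H_l)$, and taking inner products with the $u_t$ does not increase the width. It remains to prove $\omega(H_l)\le\Lambda\,\omega(Y_l)$.

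Fix the parameters of layer $l$. For $q,y$ in the unit ball, put

$$E(q,y)=\exp\big(\psi(a_1\cdot q+a_2\cdot y)-\psi(a_1\cdot q)\big),\qquad\Gamma(q,y)=(E(q,y)-1)\,(y,1)\in\mathbb R^{w+1}.$$

We have $|\log E|\le\kappa$, so $|E-1|\le\kappa e^\kappa$. The function $\log E$ is $\kappa$-Lipschitz in $y$. It is also $\kappa$-Lipschitz in $q$, because monotonicity gives the two increments of $\psi$ the same sign. Hence $E$ is $\sqrt2\kappa e^\kappa$-Lipschitz in $(q,y)$. Since $\|(y,1)\|\le\sqrt2$, the map $\Gamma$ is $3\kappa e^\kappa$-Lipschitz.

At a node $i$, let $\bar y$ be the uniform average of $y_j$ over $\mathcal N_i$, and let $(\nu,z)$ be the uniform average of $\Gamma(y_i,y_j)$. The attention average in (1) is then

$$x=\frac{\bar y+\nu}{1+z},\qquad\|x\|\le1,\qquad e^{-\kappa}\le1+z\le e^\kappa .$$

The uniform weights are the same for every $\theta_t$. Thus the stacks of $\bar y$ lie in the convex hull of $Y_l$. Likewise, the stacks of $(\nu,z)$ lie in the convex hull of a $3\kappa e^\kappa$-Lipschitz image of $Y_l\times Y_l$. These two sets have widths at most $\omega(Y_l)$ and $6\kappa e^\kappa\omega(Y_l)$.

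Compare two nodes, possibly in different graphs, at the same parameter value. Mark the second with primes and write $\Delta$ for differences. From $(1+z)\Delta x=\Delta\bar y+\Delta\nu-x'\Delta z$ we obtain

$$\|\Delta(x-\bar y)\|=\frac{\|-z\Delta\bar y+\Delta\nu-x'\Delta z\|}{1+z}\le e^\kappa\big(\kappa\|\Delta\bar y\|+\|\Delta\nu\|+|\Delta z|\big)\le\sqrt3e^\kappa\|\Delta(\kappa\bar y,\nu,z)\| .$$

Squaring and summing over $t$ gives the same inequality for stacks. By (G1) and (G2), the stacks of $x-\bar y$ have width at most

$$\sqrt3e^\kappa(\kappa+6\kappa e^\kappa)\,\omega(Y_l)\le13\kappa e^{2\kappa}\omega(Y_l).$$

Adding $\bar y$ and applying $\phi$ gives $\omega(H_l)\le\Lambda\,\omega(Y_l)$. ∎

The next proof follows the splitting argument of Rudelson and Vershynin (2006).

**Lemma 3 (From width to entropy).** *Let $\mathcal A\subset[-1,1]^M$ be a nonempty set whose points are at pairwise $\ell_\infty$ distance greater than $\delta\in(0,1]$. Suppose that its restriction to any $m$ coordinates has width at most $A\sqrt m$. Put $k=\lceil\log_2\log_2(8M)\rceil$ and $\Delta=\delta/(2k+1)$. Then*

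$$\log|\mathcal A|\le4\pi A^2\Delta^{-2}\log(1+3M/\Delta).$$

**Proof.** Write $\bar f_t=\lfloor f_t/\Delta\rfloor$. Consider a pair $(S,\tau)$, where $S\subset[M]$ and $\tau\in\mathbb Z^S$. A set $\mathcal B\subset\mathcal A$ *shatters* this pair if, for every $S'\subset S$, some $f\in\mathcal B$ has $\bar f_t>\tau_t$ on $S'$ and $\bar f_t<\tau_t$ on $S\setminus S'$. Let $s(\mathcal B)$ count the shattered pairs, including the empty pair.

*Upper bound on $s(\mathcal A)$.* Suppose that $(S,\tau)$ is shattered. Choosing $S'=\{t\in S:g_t>0\}$ shows that the width on $S$ is at least $\Delta\sum_{t\in S}\mathbb E\max\{g_t,0\}=\Delta|S|/\sqrt{2\pi}$. Thus $|S|\le v:=2\pi A^2/\Delta^2$. Each $\tau_t$ has at most $3/\Delta$ possible values, so $s(\mathcal A)\le(1+3M/\Delta)^v$.

*Splitting.* For a coordinate $t$ and an integer $r$, let $\mathcal B_+$ and $\mathcal B_-$ consist of the $f\in\mathcal B$ with $\bar f_t>r$ and $\bar f_t<r$, respectively. Then

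$$s(\mathcal B)\ge s(\mathcal B_+)+s(\mathcal B_-).\tag{3}$$

Indeed, a pair shattered by either part is shattered by $\mathcal B$. A pair shattered by both parts cannot involve $t$. Adding $t$ with level $r$ then gives a further pair, shattered by $\mathcal B$ and by neither part.

*A good split exists.* Let $|\mathcal B|\ge2$. We claim that some split has nonempty parts whose proportions satisfy $\sqrt{p_+}+\sqrt{p_-}\ge1$. Suppose not. Draw $f$ uniformly from $\mathcal B$, let $\mu_t$ be an integer median of $\bar f_t$, and put $q_j=\Pr[\bar f_t>\mu_t+j]$. Then $q_0\le1/2$. The split at $\mu_t+j+1$ shows that either $q_{j+1}=0$ or

$$\sqrt{q_{j+1}}<1-\sqrt{1-q_j}\le q_j .$$

Hence $q_k\le2^{-2^k}\le1/(8M)$, and the same holds for the lower tail. At least three quarters of $\mathcal B$, and so at least two of its points, satisfy $|\bar f_t-\mu_t|\le k$ for all $t$. These two points are within $(2k+1)\Delta=\delta$, a contradiction.

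Induction with (3) now gives $s(\mathcal B)\ge\sqrt{|\mathcal B|}$. Combining this with the upper bound on $s(\mathcal A)$ proves the lemma. ∎

**Proof of Theorem 1.** Put $\eta=\varepsilon/(16L\Lambda^L)$, so that $\log(3/\eta)=R$. The unit ball of a $p$-dimensional normed space has an $\eta$-net of size at most $(3/\eta)^p$. Take such a net for each parameter block and for the unit ball of test vectors $u\in\mathbb R^w$. The dimensions sum to at most $w(d+Lw+2L)$, so the product net has $M\le e^Q$ points.

By Lemma 1, rounding $(\theta,u)$ to the net changes $u\cdot F_i(\theta)$ by at most $4L\Lambda^L\eta=\varepsilon/4$. Responses at distance greater than $\varepsilon$ therefore give vectors in $[-1,1]^M$ at distance greater than $\varepsilon/2$. By Lemma 2, we may apply Lemma 3 with $A=\Lambda^L\sqrt w$ and $\delta=\varepsilon/2$. Here $k=O(\log Q)$ and $\log(1+3M/\Delta)=O(Q)$. So every $\varepsilon$-separated set of responses has logarithmic size

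$$O\big(w\Lambda^{2L}\varepsilon^{-2}Q\log^2Q\big).$$

A maximal such set contains a match for every instance with one marked node. Disjoint unions of $n$ of its instances match every instance with $n$ marked nodes. This proves the first bound.

For the third bound, keep only the subgraph induced by the $L$-hop neighborhood of the marked nodes. This does not change their responses. Round its features to an $\eta$-net. By Lemma 1 the result is a match, and it is described by $O(B_L(dR+B\log(2B_L)))$ bits.

For the second bound, apply the third to each marked node separately, with $B_L\le2B^L$, and take disjoint unions. ∎

## Appendix B: Proofs of Approximation Error

### B.1 Proof of Theorem 3

Interpolate linearly between $h^{(1)}$ and $\hat h^{(1)}$, with a parameter in $[0,1]$. The finitely many quantities in the network are Lipschitz in this parameter. They are therefore all differentiable at almost every point, and it suffices to bound the derivative at such a point. Let $D_l=\max_i\|\dot h_i^{(l)}\|$, so that $D_1\le\delta$.

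In a layer $l\ge2$, put

$$x_i=\sum_j\alpha^{(l)}_{ij}y_j,\qquad(\sigma_i^{(l)})^2=\sum_j\alpha^{(l)}_{ij}\|y_j-x_i\|^2\le1.$$

If $\ell_{ij}$ are the logits, then $|\dot\ell_{ij}|\le2\kappa D_{l-1}$ and

$$\dot x_i=\sum_j\alpha^{(l)}_{ij}\dot y_j+\sum_j\alpha^{(l)}_{ij}\dot\ell_{ij}(y_j-x_i).$$

Consequently,

$$\|\dot h_i^{(l)}\|\le\sum_j\alpha^{(l)}_{ij}\|\dot h_j^{(l-1)}\|+2\kappa D_{l-1}\sigma_i^{(l)} .\tag{4}$$

This gives $D_l\le(1+2\kappa)D_{l-1}$, which is the first bound.

Since $\|\phi(x)\|\le\|x\|$ and $\|W^{(l)}\|\le1$, we also have

$$\|h_i^{(l)}\|^2+(\sigma_i^{(l)})^2\le\sum_j\alpha^{(l)}_{ij}\|h_j^{(l-1)}\|^2 .\tag{5}$$

Fix a layer $l$ and a node $I_l$. For $k=l,\dots,2$, draw $I_{k-1}$ from the layer-$k$ attention coefficients of $I_k$. Summing (5) along this walk gives $\sum_{k=2}^l\mathbb E(\sigma_{I_k}^{(k)})^2\le1$. Iterating (4) and applying Cauchy–Schwarz gives

$$\|\dot h^{(l)}_{I_l}\|\le\delta+2\kappa\sum_{k=2}^lD_{k-1}\,\mathbb E\sigma^{(k)}_{I_k}\le\delta+2\kappa s_l,\qquad s_l=\Big(\sum_{k=1}^{l-1}D_k^2\Big)^{1/2}.$$

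Thus $D_l\le\delta+2\kappa s_l$. The triangle inequality in $\mathbb R^2$ now yields

$$s_{l+1}=\|(s_l,D_l)\|\le\sqrt{1+4\kappa^2}\,s_l+\delta .$$

As $s_1=0$, we get $s_L\le L(1+4\kappa^2)^{L/2}\delta$. Substituting into $D_L\le\delta+2\kappa s_L$ proves the second bound. ∎

### B.2 From Weighted Digraphs to Trees

A *weighted digraph* has a row-stochastic matrix $(p_{ij})$. Its GAT is given by (1), with each attention score multiplied by $p_{ij}$ before normalization.

**Lemma 4 (Unfolding).** *For every finite weighted digraph and node $i$, there is a sequence of undirected rooted trees with the following property. Tree vertices are labeled by nodes of the digraph, and the root has label $i$. For any features and any $\theta\in\Theta$, if each vertex copies the features of its label, then the layer-$L$ embedding of the root converges to $h_i^{(L)}$.*

**Proof.** Take the complete $M$-ary tree of depth $L$. Label the children of a vertex with label $j$ so that the proportion of each label $j'$ tends to $p_{jj'}$ as $M\to\infty$.

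We show by induction on $l$ that, at depths at most $L-l$, the layer-$l$ embeddings converge uniformly to those of their labels. This is immediate for $l=0$. In the inductive step, the previous embeddings of the vertex and its children converge. The parent and a possible self-loop receive total attention $O(1/M)$, because the logits are bounded. The claim follows from the continuity of (1). ∎

### B.3 An Amplifier

Let the activations be standard, and put

$$J=\Big\lceil\frac{160}{(1-\gamma)\kappa}\Big\rceil,\qquad\sigma=\frac1{8J},\qquad z_i^*=\frac14+i\sigma,\qquad p_\pm=\frac{e^{-\psi(\pm\sigma)}}{e^{-\psi(\sigma)}+e^{-\psi(-\sigma)}} .$$

A node is *blank with value $z$* if its feature vector is $2ze_1$, where $0\le z\le1/2$. The *amplifier* is the following weighted digraph.

- Path nodes $0,\dots,J$ are blank with values $z_i^*-(p_+-p_-)\sigma$.
- Each node $0<i<J$ points to $i\pm1$ with weights $p_\pm$.
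- A left sink and a right sink point only to themselves. They are blank with values $z_0^*$ and $z_J^*$.
- Node $J$ points to the right sink.
- Node $0$ points uniformly to a set of *leaves* with arbitrary features. Each leaf points to the left sink.

In the first layer, allow any parameters such that

$$W^{(1)}e_1=e_1/2,\qquad a_1^{(1)}=0,\qquad a_2^{(1)}\cdot e_1=0.\tag{6}$$

A blank neighbor with value $z$ is then projected to $ze_1$ and has logit zero. In every later layer, take $W=e_1e_1^T$, $a_1=-e_1$ and $a_2=e_1$.

Let $z_i^{(l)}$ be the first coordinate of $h_i^{(l)}$. The choice of values gives $z_i^{(1)}=z_i^*$ for $1\le i\le J$. Every leaf has first coordinate $z_0^*$ from layer 1 on. Hence $z_0^{(l)}=z_0^*$ and $z_J^{(l)}=z_J^*$ for $l\ge2$. The features of the leaves therefore affect the numbers $z_i^{(l)}$ only through

$$\eta=z_0^{(1)}-z_0^* .$$

**Lemma 5 (Amplification).** *There is $\tau_0>0$, depending only on $\kappa$ and $\gamma$, with the following property. For every $L\ge1$ and $0<\tau\le\tau_0$, there are a path node $i$ and a value $0<\eta\le\min\{1/4,C\tau\lambda^{-L}\}$ for which $|z_i^{(L)}-z_i^*|\ge\tau$.*

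**Proof.** For $L=1$, take $i=0$ and $\eta=\tau$. Now let $L\ge2$ and $\eta\ge0$. All the $z_i^{(l)}$ are positive, so $\phi$ acts on them as the identity. An interior node is updated by

$$z_i\ \longmapsto\ \frac{\sum_\pm p_\pm e^{\psi(z_{i\pm1}-z_i)}z_{i\pm1}}{\sum_\pm p_\pm e^{\psi(z_{i\pm1}-z_i)}} .$$

At $z^*$ both attention coefficients equal $1/2$, so $z^*$ is a fixed point. The update is smooth near $z^*$. Its derivatives there with respect to $z_{i+1}$, $z_{i-1}$ and $z_i$ are $b_+$, $b_-$ and $-b_0$, where

$$b_+=\frac{1+\kappa\sigma}2,\qquad b_-=\frac{1-\gamma\kappa\sigma}2,\qquad b_0=\frac{(1-\gamma)\kappa\sigma}2>0 .$$

Let $M$ be the tridiagonal matrix of order $J-1$ with superdiagonal $b_+$, subdiagonal $b_-$ and diagonal $+b_0$. Its Perron eigenvalue is $\lambda_0=b_0+2\sqrt{b_+b_-}\cos(\pi/J)$. Since $\kappa\sigma\le1-\gamma$, we have $4b_+b_-\ge1$. Hence

$$\lambda_0\ge1+\frac{(1-\gamma)\kappa}{16J}-\frac5{J^2}\ge1+\frac{(1-\gamma)\kappa}{32J}>\lambda .$$

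Let $v$ be its positive left eigenvector, normalized to have sum one.

By continuity, choose $0<r<\sigma/2$ with the following property. Throughout the box $\|z-z^*\|_\infty\le r$, the three derivatives keep their signs and at least a fraction $\lambda/\lambda_0$ of their magnitudes. For interior nodes, define

$$x_i^{(l)}=(-1)^{i+l+1}(z_i^{(l)}-z_i^*),\qquad\Phi_l(\eta)=\sum_{i=1}^{J-1}v_i|x_i^{(l)}| .$$

If $0\le\eta\le r$, then only node 1 deviates at layer 2, and $x_1^{(2)}\ge(\lambda/\lambda_0)b_-\eta$. Thus $x^{(2)}\ge0$ and $\Phi_2\ge c_1\eta$, where $c_1=v_1b_-\lambda/\lambda_0$.

Suppose that $l\ge2$, $x^{(l)}\ge0$ and $\Phi_l\le r\min_iv_i$. Then $z^{(l)}$ lies in the box. The alternating signs turn all three derivatives into positive coefficients, so the mean value theorem gives

$$x^{(l+1)}\ge(\lambda/\lambda_0)Mx^{(l)}\ge0,\qquad\Phi_{l+1}\ge\lambda\Phi_l .\tag{7}$$

Take $\tau_0=r\min\{c_1,\min_iv_i\}$. The function $\max_{2\le l\le L}\Phi_l(\eta)$ is continuous, vanishes at $0$, and is at least $\tau$ at $r$. Choose $\eta\in(0,r]$ at which it equals $\tau$. For this $\eta$, (7) applies at every step. Therefore

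$$\tau=\Phi_L\ge c_1\lambda^{L-2}\eta .$$

This bounds $\eta$. Since $\Phi_L$ is a weighted average of the deviations, one of them is at least $\tau$. ∎

**Proof of Theorem 4.** Use the amplifier with one leaf, which is blank with value $1/4$ or $1/4+\eta$. Take $W^{(1)}=e_1e_1^T/2$ and $a_1^{(1)}=a_2^{(1)}=0$. Choose $\eta$ and the root by Lemma 5 with $\tau=\tau_0$. The outputs at the root differ by at least $\tau_0$. By Lemma 4, they differ by at least $\tau_0/2$ in some tree. In that tree, the first layer averages nonnegative values that differ by at most $\eta\le C\lambda^{-L}$. ∎

## Appendix C: Proof of the Lower Bounds

We construct a family $\mathcal V$ of feature assignments on one rooted tree. They agree at the root, and the responses of the root are at pairwise distance greater than $2\varepsilon$.

Such a family suffices. Give the client the roots of $n$ disjoint copies of the tree. Its own data are the same in all $|\mathcal V|^n$ instances, and no output satisfies (2) for two of them. Some fixed value of the randomness succeeds on two thirds of the instances. The overhead is therefore at least $n\log_2|\mathcal V|-2$.

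### C.1 A Large Family of First Layers

Let $k$ be a positive multiple of 4 with $d\ge2k+4$. Put $m=2^k$ and $D=d-k-2\ge d/2$. A *table* $V$ assigns a vector $v_q\in\{\pm D^{-1/2}\}^D$ to each $q\in\{\pm1\}^k$. We view it as an $m\times D$ matrix.

**Lemma 6 (Packing).** *Let $d\ge C$, and let $s=c_0k^{-2}\le1/2$ for a sufficiently small $c_0=c_0(\kappa,\gamma)>0$. Suppose that a matrix $T$ satisfies*

$$|T(b,q)-s\,\psi(b\cdot q/k)|\le4s^2\qquad\text{for all }b,q\in\{\pm1\}^k.\tag{8}$$

*Put $A_V(b)=m^{-1}\sum_qT(b,q)v_q$. There is a family $\mathcal V$ of tables with $\log|\mathcal V|\ge c\,dm/\sqrt k$ such that, for distinct $V,V'\in\mathcal V$,*

$$\max_b\|A_V(b)-A_{V'}(b)\|\ge c\,k^{-4}m^{-1/2}.\tag{9}$$

**Proof.** Let $r=k/2$ and $\Psi(b,q)=m^{-1}\psi(b\cdot q/k)$. This is a convolution operator on the cube, so the characters $\chi_S(q)=\prod_{j\in S}q_j$ form an orthogonal eigenbasis. For $|S|=r$, the sum of $\chi_S$ over points with $j$ negative coordinates is the coefficient of $x^j$ in $(1-x^2)^r$. All these characters therefore have eigenvalue

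$$\mu=\frac1m\sum_{j=0}^r(-1)^j\binom rj\psi\Big(1-\frac{2j}r\Big).$$

This $r$-th difference is an $(r-2)$-th difference of second differences. Since $r$ is even, the grid contains zero. Only the second difference centered there is nonzero, and it equals $2\kappa(1-\gamma)/r$. Hence

$$|\mu|=\frac{2\kappa(1-\gamma)}{rm}\binom{r-2}{r/2-1}\ge c\,k^{-3/2}m^{-1/2}.$$

Let $\Pi$ project each column of an $m\times D$ matrix onto the span of these characters. Its rank is $\rho=D\binom kr\ge Dm/\sqrt{2k}$. We use the following case of the Hanson–Wright inequality (Rudelson and Vershynin 2013). If $X$ has independent centered entries bounded by 2, and $\Pi$ is an orthogonal projection of rank $\rho$, then

$$\Pr\big[\,\big|\|\Pi X\|_F^2-\mathbb E\|\Pi X\|_F^2\big|\ge\rho\,\big]\le2e^{-c\rho}.$$

For independent uniform tables, $X=\sqrt D(V-V')$ has $\mathbb E\|\Pi X\|_F^2=2\rho$. Write $\|U\|_{\rm av}=\|U\|_F/\sqrt m$ for the root mean square of the row norms. Except with probability $2e^{-c\rho}$,

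$$\|\Psi(V-V')\|_{\rm av}\ge|\mu|\sqrt{\rho/(Dm)}\ge c_2k^{-2}m^{-1/2},\tag{10}$$

where $c_2>0$ depends only on $\kappa$ and $\gamma$.

The rows of a uniform table are independent centered unit vectors. By (8), $\mathbb E\|A_V-s\Psi V\|_{\rm av}^2\le16s^4/m$. So, with probability at least $3/4$,

$$\|A_V-s\Psi V\|_{\rm av}\le8s^2m^{-1/2}.\tag{11}$$

Draw $\lceil e^{c'\rho}\rceil$ tables, for a small constant $c'$. Since $d\ge C$, all pairs satisfy (10) with probability at least $3/4$. By Markov's inequality, at least half of the tables satisfy (11) with probability at least $1/2$. Fix an outcome in which both events hold, and keep the tables that satisfy (11). Any two of them obey

$$\|A_V-A_{V'}\|_{\rm av}\ge(sc_2k^{-2}-16s^2)\,m^{-1/2}.$$

Taking $c_0=\min\{c_2/32,1/2\}$ gives (9). ∎

We next realize $A_V$ in a GAT layer. Split the feature space as $\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^D$. For each $q$, create a pair of leaves with features

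$$\tfrac12\big(1,1,q/\sqrt k,v_q\big)\qquad\text{and}\qquad\tfrac12(1,1,0,-v_q).$$

Both have norm at most one. For $b\in\{\pm1\}^k$, $|t|\le1$ and $\|u\|\le1$, let the first two rows of $W^{(1)}$ be

$$\tfrac12(1,t,0,u)\qquad\text{and}\qquad(0,0,2sb/\sqrt k,0).$$

Set the other rows to zero, and take $a_1^{(1)}=0$ and $a_2^{(1)}=e_2$. The rows are orthogonal and have norm at most one, so Assumption 1 holds. Condition (6) holds as well. The two leaves of $q$ have first projected coordinates $(1+t\pm u\cdot v_q)/4$, and their logits are $s\psi(b\cdot q/k)$ and $0$.

A *collector* is a node whose neighbors are the leaf pairs for some set of $q$'s. When $t=0$, it may also have blank neighbors of value $1/4$. Each $q$ is assigned to exactly one collector. Suppose that a collector has $Z$ neighbors, and let $\bar E(b)$ be the average of their exponentiated logits. The first coordinate of its attention average is

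$$\frac{1+t}4+\frac1{4Z}\sum_qT(b,q)\,u\cdot v_q,\qquad T(b,q)=\frac{e^{s\psi(b\cdot q/k)}-1}{\bar E(b)},\tag{12}$$

where the sum is over the $q$'s assigned to it.

The matrix $T$ does not depend on $V$, $t$ or $u$. Since $e^{-s}\le\bar E\le e^s$, we have $1/\bar E\le2$ and $|1/\bar E-1|\le2s$. Together with $|e^x-1-x|\le x^2$ for $|x|\le1/2$, these bounds give (8).

### C.2 Proof of Theorem 2(a)

Apply Lemma 5 with $\tau=3\varepsilon$. It gives a path node $i$ and a value $\eta\le C_1\varepsilon\lambda^{-L}$. Let $k$ be the largest positive multiple of 4 for which the right side of (9) is at least $8C_1\varepsilon\lambda^{-L}$. Such a $k$ exists when $\varepsilon\le c$, and it satisfies

$$k=O(L+\log(1/\varepsilon)),\qquad m\ge c\,\lambda^{2L}\varepsilon^{-2}k^{-8}.$$

The assumption on $d$ ensures $d\ge2k+4$.

Use all $2m$ leaves in the amplifier, with node 0 as the only collector. By (12), the first coordinate of its attention average is $(1+t)/4+u\cdot A_V(b)/8$. Let $\mathcal V$ be the family from Lemma 6.

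For distinct $V,V'\in\mathcal V$, inequality (9) provides $b$ and $\|u\|\le1$ such that

$$u\cdot(A_{V'}(b)-A_V(b))=8\eta .$$

Set $t=-u\cdot A_V(b)/2$. This is allowed because $\|A_V(b)\|\le s+4s^2\le3/2$. For these parameters, $z_0^{(1)}$ equals $z_0^*$ under $V$ and $z_0^*+\eta$ under $V'$. By Lemma 5, the outputs at node $i$ differ by at least $3\varepsilon$.

There are finitely many pairs of tables. Lemma 4 therefore gives one tree on which the root responses of every pair are more than $2\varepsilon$ apart. The features of the root do not depend on the table. Finally,

$$\log|\mathcal V|\ge c\,d\,\lambda^{2L}\varepsilon^{-2}k^{-9}\ge\frac{c\,\lambda^Ld}{\varepsilon^2\log^9(1/\varepsilon)},$$

because $k\le CL\log(1/\varepsilon)$ and $L^9\le C\lambda^L$. ∎

### C.3 Proof of Theorem 2(b)

For a small constant $\zeta=\zeta(L,\kappa,\gamma)\in(0,1)$, let

$$\beta=\min\Big\{B-2,\ \Big\lfloor\big(\zeta\varepsilon^{-2}\log^{-8}(1/\varepsilon)\big)^{1/L}\Big\rfloor\Big\}.$$

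Then $\beta\ge32$ when $\varepsilon\le c_L$. Take the complete $\beta$-ary tree of depth $L$. Its neighborhoods have at most $\beta+2\le B$ nodes.

Let $m=2^k$ be the largest power of 16 that is at most $\beta^{L-1}\lfloor\beta/2\rfloor$. Then $\beta^L/48\le m\le\beta^L$ and $4\le k\le2\log_2(1/\varepsilon)$. Use the nodes at depth $L-1$ as collectors, and distribute the $m$ leaf pairs among them. Make every other node, including the collectors themselves, blank with value $1/4$.

Take $t=0$ in the first layer. In later layers, take $W=e_1e_1^T$ and $a_1=a_2=0$. All first coordinates are nonnegative. The first coordinate of the root's output is therefore the expected first-layer value after $L-1$ steps of the simple random walk.

This walk stays at depth at most $L-1$, where every node other than a collector has first-layer value $1/4$. It ends at each collector with the same probability $p\ge(\beta+2)^{-(L-1)}$. All collectors have the same number $Z\le\beta+2$ of neighbors. By (12), the first coordinate of the output is

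$$\frac14+\frac{pm}{4Z}\,u\cdot A_V(b),\qquad\frac{pm}{4Z}\ge\frac{\beta^L}{192(\beta+2)^L}\ge\frac{2^{-L}}{192} .$$

By Lemma 6, the responses are at pairwise distance at least

$$c\,2^{-L}k^{-4}m^{-1/2}\ge c\,2^{-L}\zeta^{-1/2}\varepsilon .$$

This exceeds $2\varepsilon$ when $\zeta$ is small enough. Moreover, $m\ge c_L\min\{B^L,\varepsilon^{-2}\log^{-8}(1/\varepsilon)\}$, so

$$\log|\mathcal V|\ge\frac{c\,dm}{\sqrt k}\ge c_L\frac{d\min\{B^L,\varepsilon^{-2}\}}{\log^9(1/\varepsilon)} .\qquad∎$$

## Appendix D: Proof of Proposition 5

Change the features of one node $v$. Let $D_l$ be the largest change at layer $l$ among the nodes other than $v$, so that $D_0=0$.

At a node $i\ne v$, first change only $y_v$. The coefficient of $v$ is at most $e^{2\kappa}/B_{\min}$ both before and after the change. The attention average over the remaining neighbors is unchanged. The full attention average therefore moves by at most $4e^{2\kappa}/B_{\min}$. Changing the other inputs moves it by at most $(1+2\kappa)D_{l-1}$, as in Lemma 1. Hence

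$$D_l\le\Lambda\big(D_{l-1}+4e^{2\kappa}/B_{\min}\big),\qquad D_L\le\Delta:=4e^{2\kappa}L\Lambda^L/B_{\min}.$$

Score each codebook entry by its largest error in (2). If the client does not own $v$, each score changes by at most $\Delta$. The exponential mechanism (McSherry and Talwar 2007) selects an entry with probability proportional to $\exp(-\xi\cdot\text{score}/(2\Delta))$. It is $\xi$-differentially private, and with probability at least $1-\beta$ its score exceeds the minimum by at most $(2\Delta/\xi)\log(|\mathcal C|/\beta)$. The minimum score is at most $\varepsilon$. ∎
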